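\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\Qb{{\bf Q}}
\def\RR{{\cal R}}
\def\dd{{\rm d}}
\def\sgn{{\rm sgn}}
\def\1{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the best rate of parameter transmission through an ergodic diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a signal of limited power which carries an unknown parameter and
is added to the trend of an ergodic diffusion process with state-dependent
noise. Both the signal and the estimator may be chosen. We find the exact
exponent of the best mean square error in two situations. For signals without
low frequencies it is two thirds of the bottom of the spectrum of a
Schr\"odinger operator, and it is attained by frequency modulation and maximum
likelihood. This formula holds at every power if and only if the largest noise
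variance is at most $3/2$ of its stationary harmonic mean. For arbitrary
signals, which can steer the process, we find the exponent in closed form for
a class of diffusions whose coefficients have limits at infinity, when the
power is large enough. There a best signal is frequency modulation plus a
constant.
\end{abstract}

\section{Introduction}

Suppose that a parameter $\vartheta\in[0,1]$ is coded by a deterministic signal
$S(\vartheta,\cdot)$ and that we observe the solution of
\begin{equation}\label{model}
\dd X_t=[S(\vartheta,t)+b(X_t)]\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T,
\end{equation}
with known $b$ and $\sigma$. The signal is at our disposal. It may depend on
$T$, and it must satisfy
\begin{equation}\label{power}
\int_0^TS(\vartheta,t)^2\,\dd t\le LT,\qquad \vartheta\in[0,1].
\end{equation}
We study, as $T\to\infty$, the smallest possible risk
\begin{equation}\label{risk}
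\RR_T=\inf_{S}\ \inf_{\bar\vartheta_T}\ \sup_{\vartheta\in[0,1]}
\Ex_\vartheta|\bar\vartheta_T-\vartheta|^p,\qquad p\ge1 .
\end{equation}

Let us recall what is known. For constant $\sigma$ the term $b(X_t)$ can be
subtracted, which leaves a signal in white Gaussian noise. For that model
Burnashev \cite{B84,B85} proved that
\begin{equation}\label{burn}
\lim_{T\to\infty}-\frac1T\ln\RR_T=\frac{p}{1+p}\,\frac{L}{4\sigma^2},\qquad p\ge2 .
\end{equation}
The mean square exponent $L/(6\sigma^2)$ is reached by frequency modulation over
an exponentially wide band; see \cite[Chapter 8]{WJ}, and \cite{B75} for the
maximum likelihood estimator (MLE) of the frequency. Burnashev and Kutoyants
\cite{BK} obtained the analogue of \eqref{burn} for Poisson processes. Upper and
lower bounds for discrete memoryless channels are given by Merhav \cite{M14},
and for band-limited Gaussian channels by Weinberger and Merhav \cite{WM}.
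Bounds on the exponents of error probabilities in white noise with random
fading can be found in \cite{AM}.

H\"opfner and Kutoyants \cite{HK} studied \eqref{model} with periodic signals.
Depending on the modulation and on the smoothness of the signal, the mean square
error is of order $T^{-1}$, $T^{-2}$, $T^{-3}$ or $T^{-4}$. They end by asking
for the best signal and the best rate, and note that \eqref{burn} gives the
answer when $\sigma\equiv1$. We know of no earlier exact answer for nonconstant
$\sigma$. Two new effects appear in this case. The noise level is random, and
its large deviations contribute to an exponentially small risk. Moreover, the
signal moves the process and so changes the noise in which it is observed.

In the present work we first consider {\it carrier signals}, which have no low
frequencies and for which only the first effect is present. We denote by
$\RR_T^\circ$ the risk \eqref{risk} with $S$ restricted to this class. Let $f$ be
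the invariant density of the process without signal, and put
$$
K=\sup_x\sigma(x)^2,\qquad g(x)=\sigma(x)^{-2},\qquad \bar g=\int g(x)f(x)\,\dd x .
$$
Let $\Lambda(\lambda)$ be the bottom of the spectrum of
$-\frac12\sigma^2\partial_x^2-b\,\partial_x+\lambda g$ in $L^2(f)$. We prove
(Theorems \ref{T1} and \ref{T2}) that
\begin{equation}\label{main}
\lim_{T\to\infty}-\frac1T\ln\RR_T^\circ=\frac{p}{1+p}\,\Lambda\Bigl(\frac L4\Bigr)
\end{equation}
for all $L>0$ if and only if
\begin{equation}\label{cond}
K\bar g\le\frac{1+p}{2}.
\end{equation}
Under \eqref{cond} the exponent is attained by a frequency modulated sine and the
MLE. Otherwise, for large $L$, a sum of two sines beats \eqref{main}.

Then we allow all signals satisfying \eqref{power}, and find the exponent for a
class of diffusions whose coefficients have limits at infinity (Theorem
\ref{T3}). For example, for $p=2$, $L\ge14$ and
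\begin{equation}\label{ex}
b(x)=-\tanh x,\qquad \sigma(x)^2=1-\frac{1}{3\cosh^2x},
\end{equation}
we obtain $\RR_T=\exp\{-\frac{L+2}{6}\,T+o(T)\}$.

The main work is the lower bound on the risk, which uses two different regimes
of the process. From {\it typical} trajectories we deduce that any system with
risk $e^{-FT}$ carries about $FT/p$ nats through an auxiliary white noise channel. On
{\it atypically noisy} trajectories two distant values of $\vartheta$ are confused
with probability about $e^{-T\Lambda(L/4)}$, and the first step shows that about
$e^{FT/p}$ such events are essentially disjoint. Hence $F+F/p\le\Lambda(L/4)$.
The first step adapts the two-part argument behind the straight-line bound of
Shannon, Gallager and Berlekamp \cite{SGB} and uses the filtering identity of
Duncan \cite{D}. The second uses the Donsker--Varadhan change of drift.

\section{Main results}

We use the following conditions, and write {\bf A} for the three together.

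\medskip
{\bf A1.} {\it The function $b$ has one and the function $\sigma>0$ has two
continuous bounded derivatives, and $0<k=\inf\sigma^2\le\sup\sigma^2=K<\infty$.}

\medskip
{\bf A2.} $\limsup_{|x|\to\infty}\sgn(x)\,b(x)<0$.

\medskip
Then the process without signal is ergodic. Its invariant density $f(x)$ is
proportional to $g(x)\exp\{2\int_0^xb(y)g(y)\,\dd y\}$ and has exponentially
small tails. We suppose that the signal is switched on in the stationary regime.

\medskip
{\bf A3.} {\it The value $X_0$ has density $f$ and is independent of $W$.}

\medskip
In variational form,
\begin{equation}\label{Lam}
\Lambda(\lambda)=\inf\Bigl\{\int\Bigl(\frac{\sigma^2}{2}\varphi'^2+\lambda g\varphi^2\Bigr)f\,\dd x:\
\varphi\in{\cal C}_c^\infty,\ \int\varphi^2f\,\dd x=1\Bigr\}.
\end{equation}

Below $\|\cdot\|$ is the norm of $L^2[0,T]$, and time integrals without limits
are taken over $[0,T]$. Positive constants $C,c$ do not depend on $T$ or on the
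signals. We often use Jensen's inequality in the form
\begin{equation}\label{jen}
\Ex_\Qb\, e^{-Y}\1_G\ge \Qb(G)\exp\{-\Ex_\Qb Y/\Qb(G)\},\qquad Y\ge0 .
\end{equation}

\subsection{Carrier signals}

We call $S$ a {\it carrier signal} if it satisfies \eqref{power} and
\begin{equation}\label{car}
\sup_{\vartheta}\ \sup_{t\le T}\Bigl|\int_0^tS(\vartheta,s)\,\dd s\Bigr|\le T^{-14}.
\end{equation}
No bound on the amplitude and no regularity in $\vartheta$ are required. The
number $14$ comes from crude estimates. By the Cauchy--Schwarz inequality,
\eqref{car} holds as soon as a polynomial number of the lowest Fourier modes is
left unused, whereas the optimal signals below occupy exponentially many modes.

\begin{theorem}\label{T1}
Let the conditions {\bf A} and \eqref{cond} hold. Then for every $L>0$ we have
the following.
\begin{itemize}
\item The best exponent for carrier signals is given by \eqref{main}.
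\item It is attained by the MLE and the signal
\begin{equation}\label{fm}
S(\vartheta,t)=\sqrt{2L(1-T^{-1})}\;\sin\bigl(\Omega(1+\vartheta)t\bigr),\qquad
\Omega=\exp\Bigl\{\frac{T\Lambda(L/4)}{1+p}\Bigr\}.
\end{equation}
\end{itemize}
\end{theorem}

{\bf Proof.} For large $T$ the signal \eqref{fm} satisfies \eqref{power} and
\eqref{car}. We begin with its risk. Lemmas \ref{L4}--\ref{L6}, used below, are
proved in Section 3.

\begin{lemma}\label{L1}
Let {\bf A1}, {\bf A2} hold, and let $X_0$ have a density $f_0$ with
$\int f_0^2/f\,\dd x<\infty$. Then for the signal \eqref{fm} the MLE satisfies
$$
\sup_\vartheta\Ex_\vartheta|\hat\vartheta_T-\vartheta|^p\le
\exp\Bigl\{-\frac{p}{1+p}\,\Lambda\Bigl(\frac L4\Bigr)T+o(T)\Bigr\}.
$$
\end{lemma}

{\bf Proof.} Write $\Lambda=\Lambda(L/4)$ and index the signals by their
frequencies. Let $\omega$ be the true frequency, and let $\nu\ge\Omega-1$,
$|\nu-\omega|\ge T^7$. Put $u=(S_\nu+S_\omega)/2$, $v=(S_\nu-S_\omega)/2$, and let
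$\Pb_u$ be the law of \eqref{model} with signal $u$. The likelihood ratio
$Z(\nu)=\dd\Pb_\nu/\dd\Pb_\omega$ satisfies
$$
Z(\nu)^{1/2}=Y\,\frac{\dd\Pb_u}{\dd\Pb_\omega},\qquad
Y=\exp\Bigl\{-\frac12\int v(t)^2g(X_t)\,\dd t\Bigr\}\le1 .
$$
Here $v^2/2=\frac L4(1-T^{-1})+r$, where the primitive of $r$ is bounded by
$CT^{-7}$. The law of $X_0$ has exponentially small tails by the Cauchy--Schwarz
inequality. So Lemma \ref{L5} applies under $\Pb_u$, with $h=0$ and
$\varepsilon_T=0$. Outside an event of probability $Ce^{-cT^2}$ it gives
$Y\le C\bar Y$, where $\bar Y=\exp\{-\frac L4\int g(\bar X_t)\dd t\}\le1$. By
H\"older's inequality and \eqref{FK}, for every $m>1$,
$$
\Ex_u\bar Y\le C_m(\bar\Ex\bar Y)^{1-1/m}\le C'_m\,e^{-(1-1/m)\Lambda T}.
$$
Thus $\Ex_uY\le e^{-\Lambda T+o(T)}$ uniformly in $\nu,\omega$. The process $Z(\nu)$
has a continuously differentiable version, with
$$
\partial_\nu\ln Z=\int g(X_t)\,\partial_\nu S_\nu(t)\,\bigl[\dd X_t-(b(X_t)+S_\nu(t))\dd t\bigr].
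$$
The $L^m(\Pb_u)$ norm of this derivative is at most $C_mT^2$. Using H\"older's
inequality again, for any unit interval $I$ of such frequencies $\nu$ we get
$$
\Ex_\omega\sup_IZ^{1/2}\le\int_I\Ex_u\,Y\bigl(1+|\partial_\nu\ln Z|\bigr)\,\dd\nu\le e^{-\Lambda T+o(T)}.
$$
If the MLE of the frequency lies in $I$, then $\sup_IZ\ge1$. So the risk is at most
$(T^7/\Omega)^p+(\Omega+2)e^{-\Lambda T+o(T)}$, and the lemma follows.

\bigskip

We turn to the lower bound, which we set up so that it also serves for
Theorem~\ref{T3}. Suppose that along a sequence $T\to\infty$ there are signals
satisfying \eqref{power} and estimators with
\begin{equation}\label{F}
\sup_\vartheta\Ex_\vartheta|\bar\vartheta_T-\vartheta|^p\le e^{-FT},\qquad F>0 .
\end{equation}
Let $q\ge p$ be such that one of the following holds:
\begin{itemize}
\item[(a)] the signals are carrier signals and $q\ge2K\bar g-1$;
\item[(b)] $q\ge2K/k-1$.
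\end{itemize}
Fix $R\in(0,F/q)$, then $\delta>0$ with $q(R+3\delta)<F$, and an integer
$n>R/\delta+2$. Put $m=\lceil e^{\delta T}\rceil$, $M=m^n$ and
$$
\vartheta_i=\frac iM,\qquad S_i=S(\vartheta_i,\cdot),\qquad s_i=\frac{S_i}{2\sqrt K},\qquad 0\le i<M .
$$
For $0\le l\le n$ cut the set of indices into $m^l$ equal blocks of consecutive
indices, the {\it cells of level $l$}. Let ${\cal B}_l(i)$ be the one which contains $i$.

The auxiliary channel is $\dd\zeta_t=s_i(t)\dd t+\dd w_t$, where $w$ is a Wiener
process. Let ${\bf N}_i$ be the law of $\zeta$ and $\ell_i$ its density with respect
to Wiener measure. For a set $A$ of indices put $\ell_A=|A|^{-1}\sum_{j\in A}\ell_j$.
Define
$$
I_l(i)=\ln\frac{\ell_i}{\ell_{{\cal B}_l(i)}},\qquad D_l(i)=\int I_l(i)\,\dd{\bf N}_i\ge0 .
$$
As a function of the noise $w$, the variable $I_l(i)$ has gradient of norm at most
$\max_j\|s_i-s_j\|$. The Gaussian Poincar\'e inequality therefore gives
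\begin{equation}\label{var}
\int\bigl(I_l(i)-D_l(i)\bigr)^2\dd{\bf N}_i\le CT .
\end{equation}
Call $i$ {\it good} if $D_0(i)\ge(R+\delta)T$, and introduce the list
${\cal L}(\zeta)=\{j:I_0(j)\ge RT\}$. From $\sum_je^{I_0(j)}=M$ and \eqref{var} we have
\begin{equation}\label{list}
|{\cal L}(\zeta)|\le Me^{-RT},\qquad {\bf N}_i\{i\notin{\cal L}(\zeta)\}\le C/T\quad\mbox{for good }i .
\end{equation}

\begin{lemma}\label{L2}
For all large $T$ in the sequence, at least $M/2$ indices are good.
\end{lemma}

{\bf Proof.} Suppose the contrary along a subsequence. We shall contradict \eqref{F}.

{\it Step 1. A scale which the auxiliary channel does not resolve.} If $i$ is not
good, let $l(i)$ be the first $l<n$ with
\begin{equation}\label{gap}
D_l(i)-D_{l+1}(i)<\ln m-T^{2/3}.
\end{equation}
It exists, because otherwise $D_0(i)\ge n(\ln m-T^{2/3})>(R+\delta)T$. By the
pigeonhole principle there are a level $l$, a cell ${\cal B}$ of this level and a set
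$A\subset{\cal B}$ of indices which are not good, with $|A|\ge|{\cal B}|/(2n)$ and
$l(i)=l$ on $A$. Since \eqref{gap} fails at the earlier levels,
\begin{equation}\label{H}
0\le D_l(i)\le H:=(R+2\delta)T-l\ln m,\qquad i\in A .
\end{equation}

Let $\theta$ be uniform on $A$ and let $\zeta$ have the law ${\bf N}_\theta$. Given
$(\theta,\zeta)$, draw $\theta'$ from the posterior distribution
$\pi_j=\ell_j/(|A|\ell_A)$, $j\in A$. Then $\theta$ and $\theta'$ are independent and
identically distributed given $\zeta$. We have
$$
\pi\bigl({\cal B}_{l+1}(\theta)\bigr)\le\frac{2n}{m}\,e^{I_l(\theta)-I_{l+1}(\theta)}\,
\frac{\ell_{\cal B}}{\ell_A},\qquad \Ex\,\frac{\ell_{\cal B}}{\ell_A}=1 .
$$
By \eqref{var} and \eqref{gap}, $\pi({\cal B}_{l+1}(\theta))\to0$ in probability. So its
mean $\Ex\sum_{{\cal B}'}\pi({\cal B}')^2$ tends to zero, where the sum is over the cells
of level $l+1$. By the Cauchy--Schwarz inequality, the probability that $\theta$
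and $\theta'$ lie in equal or adjacent cells of this level is at most three times
that mean. Hence the event
\begin{equation}\label{far}
G=\{|\vartheta_\theta-\vartheta_{\theta'}|\ge m^{-l-1}\}
\end{equation}
has probability tending to one.

{\it Step 2. The two signals are close.} Introduce the filter and the smoother
$$
\hat s(t)=\Ex\bigl(s_\theta(t)\,|\,\zeta_r,\,r\le t\bigr),\qquad
\check s(t)=\Ex\bigl(s_\theta(t)\,|\,\zeta\bigr)=\sum_{j\in A}\pi_js_j(t),
$$
and put $U=\frac12\|s_\theta-\hat s\|^2$, so that $\Ex U\le CT$. By It\^o's formula
$\ell_A=\exp\{\int\hat s\,\dd\zeta-\frac12\|\hat s\|^2\}$. With
$\dd w=\dd\zeta-s_\theta\dd t$ this gives
$$
U+\int(s_\theta-\hat s)\,\dd w=\ln\frac{\ell_\theta}{\ell_A}=I_l(\theta)+\ln\frac{\ell_{\cal B}}{\ell_A}.
$$
The stochastic integral has $L^1$ norm at most $C\sqrt T$. From \eqref{var}, \eqref{H}
and $\Ex\,\ell_{\cal B}/\ell_A=1$ we obtain
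\begin{equation}\label{U}
\Ex(U-H)_+\le C\sqrt T .
\end{equation}
Put $u=(S_\theta+S_{\theta'})/2$ and $v=(S_\theta-S_{\theta'})/2=\sqrt K(s_\theta-s_{\theta'})$.
The smoother is at least as accurate as the filter, so
\begin{equation}\label{v}
\Ex\|v\|^2=2K\,\Ex\|s_\theta-\check s\|^2\le4K\,\Ex U\le4KH+C\sqrt T .
\end{equation}

{\it Step 3. The auxiliary channel as a part of the diffusion.} Let
$\kappa=(g-1/K)^{1/2}$. This function is Lipschitz, being the square root of a
nonnegative function with bounded second derivative. Under a reference measure
$\Pb^*$ let $X_0,\zeta,\eta$ be independent, where $X_0$ has density $f$ and
$\zeta,\eta$ are Wiener processes. We regard $\hat s$ as a nonanticipating functional
of $\zeta$; it satisfies $\|\hat s\|^2\le\sum_j\|s_j\|^2$. Define $X$ as the strong solution of
\begin{equation}\label{split}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)^2\Bigl[\frac{\dd\zeta_t+\hat s(t)\,\dd t}{\sqrt K}+\kappa(X_t)\,\dd\eta_t\Bigr].
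\end{equation}
For $i,j\in A$ Girsanov's theorem gives measures $\Pb_i$ and $\Pb_{ij}$, equivalent
to $\Pb^*$, under which $(\zeta,\eta)$ has the drift
$$
\Pb_i:\ \bigl(2s_i-\hat s,\ \kappa(X)S_i\bigr),\qquad
\Pb_{ij}:\ \bigl(s_i,\ \kappa(X)(S_i+S_j)/2\bigr).
$$
Since $1/K+\kappa^2=g$, under $\Pb_i$ the process $X$ solves \eqref{model} with
$\vartheta=\vartheta_i$. We have $\dd\Pb_{ij}/\dd\Pb^*=\ell_iY_{ij}$, where
$Y_{ij}=Y_{ji}$ is the exponential martingale which changes the drift of $\eta$.
It satisfies $\Ex^*(Y_{ij}\,|\,X_0,\zeta)=1$. Define a joint law by
$$
\Qb\{\theta=i,\ \theta'=j,\ \cdot\,\}=|A|^{-1}\pi_j\cdot\Pb_{ij}=\pi_i\pi_j\,\ell_A\,Y_{ij}\cdot\Pb^* .
$$
This law is symmetric in $\theta,\theta'$, and $(\theta,\theta',\zeta)$ is distributed as in
Steps 1 and 2. Moreover, this triple, $X_0$ and the Wiener process
$\dd w'=\dd\eta-\kappa(X)u\,\dd t$ are independent under $\Qb$. Put
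$$
V=\ln\frac{\dd\Pb_{\theta\theta'}}{\dd\Pb_\theta}
=U+\frac12\int\kappa(X_t)^2v^2\,\dd t-\int(s_\theta-\hat s)\,\dd w-\int\kappa(X_t)\,v\,\dd w',
$$
and let $V'$ be the same variable with $\theta$ and $\theta'$ exchanged. Let
${\cal E}_i=\{|\bar\vartheta_T-\vartheta_i|\ge m^{-l-1}/2\}$. On $G$ at least one of
${\cal E}_\theta,{\cal E}_{\theta'}$ occurs. Using $\sum_j\pi_j=1$ and then the symmetry, we get
\begin{equation}\label{err}
\frac1{|A|}\sum_{i\in A}\Pb_i({\cal E}_i)=\Ex_\Qb\,e^{-V}\1_{{\cal E}_\theta}
\ge\frac12\,\Ex_\Qb\,e^{-\max(V,V',0)}\1_G .
\end{equation}
By \eqref{U} and the symmetry,
\begin{equation}\label{V}
\Ex_\Qb\max(V,V',0)\le H+\frac12\,\Ex_\Qb\int\Bigl(g(X_t)-\frac1K\Bigr)v^2\,\dd t+C\sqrt T .
\end{equation}

{\it Step 4. Averaging of the noise level.} In case (a) we claim that
\begin{equation}\label{aver}
\Ex_\Qb\int g(X_t)\,v^2\,\dd t=\bar g\,\Ex\|v\|^2+o(T).
\end{equation}
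Let ${\cal G}_t$ be generated by $\theta,\theta',X_0$ and by $\zeta,\eta$ up to time $t$.
Given $\theta=i$, $\theta'=j$, the density of $\zeta$ is proportional to
$\Psi=\ell_i\ell_j/\ell_A$. This is a smooth function of finitely many Wiener
integrals, with square integrable Malliavin derivative
$D_t\Psi=\Psi\,(s_i+s_j-\check s)(t)$. Clark's formula \cite{N} states that
$\Psi=\Ex^*\Psi+\int\Ex^*(D_t\Psi\,|\,\zeta_r,r\le t)\,\dd\zeta_t$. So by Girsanov's
theorem the ${\cal G}_t$-drift of $\zeta$ under $\Qb$ is
$$
\alpha(t)=\Ex_\Qb\bigl((s_\theta+s_{\theta'}-\check s)(t)\,\big|\,\theta,\theta',\zeta_r,\,r\le t\bigr).
$$
Thus \eqref{split} becomes, with a ${\cal G}_t$-Wiener process $B$,
$$
\dd X_t=\Bigl[b(X_t)+\frac{\sigma(X_t)^2}{\sqrt K}(\alpha+\hat s)
+\Bigl(1-\frac{\sigma(X_t)^2}{K}\Bigr)u\Bigr]\dd t+\sigma(X_t)\,\dd B_t .
$$
Both $\alpha$ and $\hat s$ are conditional expectations of processes with norm at
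most $C\sqrt T$ and primitive at most $CT^{-14}$. Lemma \ref{L6}, applied to each of
them, gives
$$
\Ex\int|\alpha+\hat s|\,\dd t\le CT,\qquad
\Ex\sup_{t\le T}\Bigl|\int_0^t(\alpha+\hat s)\,\dd r\Bigr|^2\le CT^{-13}.
$$
So Lemma \ref{L5} applies with $h=0$ and $\varepsilon_T\le C/T$. Since $\|v\|^2\le LT$,
replacing $(X,\Qb)$ by the pair $(\bar X,\bar\Qb)$ of that lemma changes the left side
of \eqref{aver} by $o(T)$. Under $\bar\Qb$ the process $\bar X$ is stationary with
density $f$ and independent of $(\theta,\theta')$. This proves \eqref{aver}.

{\it Step 5. Conclusion.} Insert in \eqref{V} the relation \eqref{aver} in case (a),
or the bound $g\le1/k$ in case (b), and then use \eqref{v}. The right side is at most
$(2K\bar g-1)H+o(T)$, respectively $(2K/k-1)H+o(T)$. In both cases it is at most
$qH+o(T)$. Now \eqref{jen}, \eqref{far} and \eqref{err} show that the risk is at least
$$
\exp\{-p(l+1)\ln m-qH-o(T)\}\ge\exp\{-q(R+3\delta)T-o(T)\}.
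$$
This contradicts \eqref{F}, and the lemma is proved.

\bigskip

The next lemma concerns gross errors. Let now $A$ be any set of at least $M/T$
good indices. Choose a density $f_T$ and a measurable function $h(t,x)$, which may
depend on $T$, such that
$$
\sup_x\ln\frac{f_T(x)}{f(x)}=o(T),\qquad \int\sup_xh(t,x)^2\,\dd t\le CT .
$$
For $i,j\in A$ put $u_{ij}=(S_i+S_j)/2$, $v_{ij}=(S_i-S_j)/2$, and let $\Qb_{ij}$ be the law of
\begin{equation}\label{tilt}
\dd X_t=[u_{ij}(t)+b(X_t)+h(t,X_t)]\,\dd t+\sigma(X_t)\,\dd B_t,\qquad X_0\sim f_T .
\end{equation}
With $h$ and $g$ evaluated along the trajectory, define
\begin{equation}\label{Gam}
\Gamma=\limsup_{T\to\infty}\frac1{T|A|^2}\sum_{i,j\in A}\Ex_{\Qb_{ij}}
\Bigl[\frac12\int(h^2+v_{ij}^2)\,g\,\dd t+\Bigl|\int h\,v_{ij}\,g\,\dd t\Bigr|\Bigr].
\end{equation}

\begin{lemma}\label{L3}
We have $F+R\le\Gamma$.
\end{lemma}

{\bf Proof.} Here $\Pb_i$ is the law of \eqref{model} with $\vartheta=\vartheta_i$. Add to
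the observation an independent Wiener process $W'$, and define
$$
\dd\zeta^i_t=\frac{\dd X_t-[S_i(t)/2+b(X_t)+h(t,X_t)]\,\dd t}{\sqrt K}
+\Bigl(1-\frac{\sigma(X_t)^2}{K}\Bigr)^{1/2}\dd W'_t .
$$
The definition does not involve $j$, and under $\Qb_{ij}=\Qb_{ji}$ the law of
$\zeta^i$ is ${\bf N}_j$. By \eqref{list} the events
$G_{ij}=\{j\in{\cal L}(\zeta^i),\ i\in{\cal L}(\zeta^j)\}$ satisfy
$$
\Qb_{ij}(G_{ij})\ge1-C/T,\qquad \sum_{j\in A}\1_{G_{ij}}\le Me^{-RT}.
$$
Further,
$$
V_{ij}:=\ln\frac{\dd\Qb_{ij}}{\dd\Pb_i}=\ln\frac{f_T}{f}(X_0)+\int(h-v_{ij})\sqrt g\,\dd B
+\frac12\int(h-v_{ij})^2g\,\dd t,
$$
and $V_{ji}$ is obtained by changing the sign of $v_{ij}$. So the mean of
$\bar V_{ij}=\max(V_{ij},V_{ji},0)$ under $\Qb_{ij}$, averaged over $i,j\in A$, is at most
$\Gamma T+o(T)$.

Let ${\cal E}_i=\{|\bar\vartheta_T-\vartheta_i|\ge T^{-2}\}$, and let $\sum'$ be the sum over
the pairs in $A$ with $|\vartheta_i-\vartheta_j|\ge2T^{-2}$. These are all pairs but a
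fraction $O(1/T)$, and for each of them ${\cal E}_i$ or ${\cal E}_j$ occurs. Hence
\begin{align*}
Me^{-RT}\sum_{i\in A}\Pb_i({\cal E}_i)&\ge\sum_{i,j\in A}\Pb_i({\cal E}_i\cap G_{ij})\\
&\ge\frac12{\sum}'\,\Ex_{\Qb_{ij}}e^{-\bar V_{ij}}\1_{G_{ij}}\ge|A|^2e^{-\Gamma T-o(T)},
\end{align*}
where the last step is \eqref{jen} with $(i,j)$ uniform on $A^2$. On the other hand,
$\Pb_i({\cal E}_i)\le T^{2p}e^{-FT}$ by \eqref{F}. As $|A|\ge M/T$, the lemma follows.

\bigskip

We finish the proof of Theorem \ref{T1}. Assume (a) and let $A$ be the set of all good
indices. Fix $\varepsilon>0$. There is a smooth positive function $\varphi$, constant
outside a compact set, with $\int\varphi^2f\,\dd x=1$ and
$$
J+\frac L4\,g_*\le\Lambda\Bigl(\frac L4\Bigr)+\varepsilon,\quad\mbox{where}\quad
J=\frac12\int\sigma^2\varphi'^2f\,\dd x,\quad g_*=\int g\varphi^2f\,\dd x .
$$
Indeed, take a near minimizer $\varphi_0$ in \eqref{Lam} and normalize
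$(\varphi_0^2+\varepsilon')^{1/2}$ with small $\varepsilon'$. Put $f_T=\varphi^2f$ and
$h=\sigma^2\varphi'/\varphi$. Then $f_T$ is the invariant density for the trend $b+h$.
Apply Lemma \ref{L5} to \eqref{tilt}, with $r=v_{ij}$ and $\rho=hg$. Uniformly in
$i,j$ it shows that the expectation in \eqref{Gam} equals
$JT+\frac12g_*\|v_{ij}\|^2+o(T)$. Moreover,
\begin{equation}\label{plot}
\frac1{|A|^2}\sum_{i,j\in A}\|v_{ij}\|^2\le\frac12\Bigl(LT-\Bigl\|\frac1{|A|}\sum_{i\in A}S_i\Bigr\|^2\Bigr)\le\frac{LT}2 .
\end{equation}
Therefore $\Gamma\le\Lambda(L/4)+\varepsilon$. Letting $\varepsilon\to0$ and $R\to F/q$ in
Lemma \ref{L3}, we obtain $F+F/q\le\Lambda(L/4)$. Thus, under {\bf A} alone,
\begin{equation}\label{gen}
\limsup_{T\to\infty}-\frac1T\ln\RR^\circ_T\le\frac{q}{1+q}\,\Lambda\Bigl(\frac L4\Bigr),\qquad
q=\max(p,\,2K\bar g-1).
\end{equation}
Condition \eqref{cond} means that $q=p$. Together with Lemma \ref{L1} this proves the theorem.

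\subsection{Strongly varying noise}

Condition \eqref{cond} cannot be weakened. The function $\Lambda$ is concave, and we
write $\Lambda'_-$ for its left derivative.

\begin{theorem}\label{T2}
Let the condition {\bf A} hold. If $\Lambda'_-(L/4)<2\bar g/(1+p)$, then
$$
\liminf_{T\to\infty}-\frac1T\ln\RR_T^\circ>\frac p{1+p}\,\Lambda\Bigl(\frac L4\Bigr).
$$
If \eqref{cond} fails, this is the case for all large $L$. Hence \eqref{main} holds for
every $L>0$ if and only if \eqref{cond} holds.
\end{theorem}

{\bf Proof.} We give the leading digits of $\vartheta$ a sine of their own. This is
superposition coding \cite{C}, which is known to help under slow fading \cite{NG}.
The estimate of the error probability is of Gallager's type \cite{G}.

Fix $T$, $y\in(0,L/4)$, $s\in(1/2,1)$ and integers $M_1,M_2$. Cut $[0,1]$ into $M_1$
equal intervals, and each of these into $M_2$ equal parts. On the $j$-th part of the
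$i$-th interval use the signal
$$
S_{ij}=\sqrt{L-4y}\;e_i+\sqrt{4y}\;e_{ij},
$$
where $e_i,e_{ij}$ enumerate the functions $\sqrt2\sin(2\pi lNt/T)$,
$1\le l\le M_1+M_1M_2$. For large integers $N$ these are carrier signals. Let $Z_{ij}$
be the likelihood ratio with respect to the law $\Pb_0$ of the process without signal,
and let $U_i=(\sum_jZ_{ij}^s)^{1/s}$. We choose $i$ by maximizing $U_i$, then $j$ by
maximizing $Z_{ij}$, and take any point of the chosen part as the estimator. If
$(i,j)$ is true, the risk is at most
\begin{equation}\label{two}
\sum_{i'\ne i}\Ex_0Z_{ij}\sqrt{U_{i'}/U_i}+M_1^{-p}\sum_{j'\ne j}\Ex_0\sqrt{Z_{ij}Z_{ij'}}+(M_1M_2)^{-p}.
\end{equation}

Let $N\to\infty$, and put $G_t=\int_0^tg(X_r)\dd r$. Under $\Pb_0$ consider the vector
of martingales $\int_0^te(r)\sqrt{g(X_r)}\,\dd W_r$, where $e$ runs over our sines. By
the Riemann--Lebesgue lemma its bracket tends to $G_t$ times the identity matrix, and
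its bracket with $W$ tends to zero. Under these two conditions the stable limit
theorem \cite[Theorem IX.7.3]{JS} states that the terminal value converges in law,
jointly with $G_T$, to $\sqrt{G_T}\,\xi$, where $\xi$ is a standard normal vector
independent of $G_T$. Hence $(Z_{ij})$ converges in law to $(z_iz_{ij})$, where
$$
z_i=e^{\sqrt{(L-4y)G_T}\,\xi_i-(L-4y)G_T/2},\qquad z_{ij}=e^{\sqrt{4yG_T}\,\xi_{ij}-2yG_T}.
$$
All moments of $Z_{ij}$ are bounded in $N$, so we may pass to the limit in \eqref{two}.

In the limit the first sum does not depend on $j$. Since $\sum_jZ_{ij}\le U_i$, it is at
most $M_2^{-1}\sum_{i'\ne i}\Ex\sqrt{U_iU_{i'}}$. Given $G_T$ the limit variables $U_i$
are independent, and by Jensen's inequality
$$
\Ex\bigl(\sqrt{U_i}\,|\,G_T\bigr)\le e^{-(L-4y)G_T/8}\bigl(M_2\,e^{-2s(1-s)yG_T}\bigr)^{1/(2s)}.
$$
Each term of the second sum tends to $\Ex e^{-yG_T}$. By \eqref{FK}, for $N$ large enough
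the maximal risk is at most twice
$$
M_1M_2^{1/s-1}e^{-T\Lambda(L/4-(2s-1)y)}+M_1^{-p}M_2\,e^{-T\Lambda(y)}+(M_1M_2)^{-p}.
$$
Take $M_2=\lceil e^{R_2T}\rceil$ and $M_1=\lceil e^{(R-R_2)T}\rceil$, where
$$
R_2=\frac{\Lambda(y)}{1+p},\qquad
(1+p)R=\Lambda\Bigl(\frac L4-(2s-1)y\Bigr)+\frac{2s-1}{s}\,R_2 .
$$
For small $y$ we have $R>R_2$, and all three terms are $O(e^{-pRT})$. By Lemma \ref{L4},
as $y\to0$,
$$
(1+p)R=\Lambda\Bigl(\frac L4\Bigr)+(2s-1)\,y\Bigl[\frac{\bar g}{s(1+p)}-\Lambda'_-\Bigl(\frac L4\Bigr)\Bigr]+o(y).
$$
The bracket is positive for $s$ close to $1/2$, which proves the first assertion. The
second follows from $\Lambda'_-(\lambda)\to1/K$ as $\lambda\to\infty$, and the third from
Theorem~\ref{T1}.

\subsection{Arbitrary signals}

Now only \eqref{power} is imposed, so the signal may push the process anywhere.

\medskip
{\bf B.} {\it As $x\to\pm\infty$ we have $\sigma(x)^2\to K$ and $b(x)+u_0\to\mp\beta$,
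where the constants $\beta,u_0$ satisfy $|u_0|<\beta/2$. Moreover, $K/k\le(1+p)/2$.}

\medskip
{\bf C.} {\it We have $L_0=L-u_0^2>0$, and the function $\chi=\sigma\sigma'-b-u_0$ satisfies}
$$
\frac{\chi(x)^2+L_0/2}{\sigma(x)^2}-\chi'(x)\ge\frac{\beta^2+L_0/2}{K}\qquad\mbox{\it for all }x .
$$

If $\chi'+(\beta^2-\chi^2)/K\le C(K-\sigma^2)$, then {\bf C} holds for all large $L$. In
example \eqref{ex} we have $K=\beta=1$, $k=2/3$ and $u_0=0$. With $z=\cosh^{-2}x$ we find
$g\ge1+z/3$, $g\chi^2\ge1-z^2$ and $\chi'=z/3+z^2$, so that {\bf C} holds for $L\ge14$.

\begin{theorem}\label{T3}
Let the conditions {\bf A}, {\bf B} and {\bf C} hold. Then we have the following.
\begin{itemize}
\item The best exponent over all signals satisfying \eqref{power} is
\begin{equation}\label{all}
\lim_{T\to\infty}-\frac1T\ln\RR_T=\frac p{1+p}\,\Lambda_*,\qquad
\Lambda_*=\frac{L+2\beta^2-u_0^2}{4K}.
\end{equation}
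\item It is attained by the MLE and the signal $u_0+S_0(\vartheta,t)$, where $S_0$ is the
signal \eqref{fm} for the power $L_0$ and the trend $b+u_0$.
\end{itemize}
\end{theorem}

{\bf Proof.} Let $\tilde f$ and $\tilde\Lambda$ correspond to the trend $b+u_0$. We have
$\tilde f'/\tilde f=-2\chi g$. The substitution $\psi=\varphi\tilde f^{1/2}$ turns the
integral in \eqref{Lam} into
\begin{equation}\label{schr}
\int\Bigl[\frac{\sigma^2}{2}(\psi'+\chi g\psi)^2+\lambda g\psi^2\Bigr]\dd x
=\frac12\int\Bigl[\sigma^2\psi'^2+\bigl(g(\chi^2+2\lambda)-\chi'\bigr)\psi^2\Bigr]\dd x .
\end{equation}
By {\bf C} this gives $\tilde\Lambda(L_0/4)\ge\Lambda_*$. As $x\to\pm\infty$, we have
$\ln f(x)\sim-2(\beta\pm u_0)|x|/K$ and $\ln\tilde f(x)\sim-2\beta|x|/K$. Hence
$\int f^2/\tilde f\,\dd x<\infty$, because $|u_0|<\beta/2$. The proposed signal satisfies
\eqref{power} for large $T$, and by Lemma \ref{L1} its exponent is at least
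$p\Lambda_*/(1+p)$.

For the lower bound on the risk assume \eqref{F}. We are in case (b) with $q=p$. By
Lemma \ref{L3} it is enough to choose $A$, $f_T$ and $h$ so that $\Gamma$ exceeds
$\Lambda_*$ by as little as we please.

{\it Choice of $A$.} The functions $U_i(s)=T^{-1}\int_0^{sT}S_i(t)\dd t$ belong to the set
$\{U:U(0)=0,\ \int_0^1\dot U^2\dd s\le L\}$, which is compact in ${\cal C}[0,1]$. Cover it by
at most $T/2$ balls whose radii tend to zero. By Lemma \ref{L2} one of them contains
$U_i$ for a set $A$ of at least $M/T$ good indices. Passing to a subsequence, we find
$U$ in the compact set such that
\begin{equation}\label{Ui}
\max_{i\in A}\ \sup_{s\le1}|U_i(s)-U(s)|\to0 .
\end{equation}
In particular $S_i(T\cdot)\to\dot U$ and $v_{ij}(T\cdot)\to0$ weakly in $L^2[0,1]$,
uniformly in $i,j\in A$.

{\it Choice of $f_T$ and $h$.} Let $y(s)$ be a step function on $[0,1]$ with nonzero
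values. Let $z(s)$ be the piecewise linear solution of
$$
\dot z=y-\tfrac12|y|\,\sgn z,\qquad z(0)=0 .
$$
It is strictly monotone on each step of $y$, so it has finitely many zeros. Let $f_T$
be uniform on $[0,\sqrt T]$, which gives $\ln(f_T/f)\le C\sqrt T$. Put
$$
h(t,x)=\sigma(x)\sigma'(x)-b(x)+\dot z(t/T)-\dot U(t/T).
$$
Then \eqref{tilt} reads
$$
\dd X_t=[\sigma\sigma'(X_t)+a(t)]\,\dd t+\sigma(X_t)\,\dd B_t,\qquad
a(t)=u_{ij}(t)+(\dot z-\dot U)(t/T).
$$
For constant $a$ the generator is $\frac12(\sigma^2\varphi')'+a\varphi'$, and Lebesgue
measure is invariant. So $X_t$ has a density bounded by $T^{-1/2}$ if $a$ is a step
function. The same bound holds for every integrable $a$, since $X_t$ depends
continuously in probability on $a\in L^1[0,T]$. Thus no signal can concentrate the
process where the noise is small.

{\it Estimate of $\Gamma$.} All limits below are uniform in $i,j\in A$. We have
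$\sigma'\to0$ at infinity, because $\sigma$ converges and $\sigma''$ is bounded. The bound
on the density gives
\begin{equation}\label{flat}
\sup_{t\le T}\Ex_{\Qb_{ij}}\bigl(|g(X_t)-1/K|+|\sigma\sigma'(X_t)|\bigr)\to0 .
\end{equation}
With \eqref{Ui} it follows that $X_{sT}/T\to z(s)$ in probability. By bounded
convergence, $h(sT,X_{sT})$ converges in $L^2(\Qb_{ij}\times\dd s)$ to the nonrandom function
$$
h_*=u_0+\beta\,\sgn z+\dot z-\dot U=\bigl(\beta-\tfrac12|y|\bigr)\sgn z+(y+u_0-\dot U),
$$
and $h(sT,X_{sT})\,g(X_{sT})$ converges to $h_*/K$. As $v_{ij}(T\cdot)$ is bounded in
$L^2[0,1]$ and tends weakly to zero, the last term in \eqref{Gam} contributes nothing.
By \eqref{flat}, \eqref{plot} and the weak lower semicontinuity of the norm,
$$
4K\,\Gamma\le\int_0^1\bigl(2h_*^2+L-\dot U^2\bigr)\dd s .
$$
Now let $y$ tend to $y_0=\dot U-u_0$ in $L^2[0,1]$. The right side tends to
$$
L+2\beta^2-u_0^2-\int_0^1\bigl(2\beta|y_0|+2u_0y_0+\tfrac12y_0^2\bigr)\dd s\le4K\Lambda_* .
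$$
So $F+R\le\Lambda_*$ for every $R<F/p$, and the theorem is proved.

\section{Auxiliary results}

In this section {\bf A1} and {\bf A2} are assumed.

\medskip
{\bf The function $\Lambda$.} The following facts are standard.

\begin{lemma}\label{L4}
The function $\Lambda$ is concave on $[0,\infty)$, with
$\lambda/K\le\Lambda(\lambda)\le\lambda\bar g$, $\Lambda'(0+)=\bar g$ and
$\Lambda'_-(\lambda)\to1/K$ as $\lambda\to\infty$. For the process without signal and with
initial density $f_0$,
\begin{equation}\label{FK}
\Ex\exp\Bigl\{-\lambda\int g(X_t)\,\dd t\Bigr\}\le\Bigl(\int\frac{f_0^2}{f}\,\dd x\Bigr)^{1/2}e^{-T\Lambda(\lambda)} .
\end{equation}
\end{lemma}

{\bf Proof.} The Feynman--Kac semigroup is self-adjoint in $L^2(f)$, and its quadratic
form is the closure of the one in \eqref{Lam}. So its norm at time $T$ is
$e^{-T\Lambda(\lambda)}$, which gives \eqref{FK}. As an infimum of affine functions,
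$\Lambda$ is concave. The two bounds follow from $g\ge1/K$ and from approximating
$\varphi=1$. Test functions supported in $\{g<1/K+\varepsilon\}$ give
$\Lambda(\lambda)/\lambda\to1/K$, and by concavity $\Lambda'_-$ has the same limit.

By {\bf A2} the product $\int_x^\infty f\cdot\int_0^x(\sigma^2f)^{-1}$ is bounded for $x>0$,
and similarly for $x<0$. This is Muckenhoupt's criterion \cite[Section 4.5]{BGL} for
the inequality ${\rm Var}_f\varphi\le C\int\sigma^2\varphi'^2f\,\dd x$. Near minimizers in
\eqref{Lam} therefore have variance $O(\lambda)$ as $\lambda\to0$. For them
$\int g\varphi^2f\,\dd x\to\bar g$, and so $\Lambda'(0+)=\bar g$.

\bigskip
{\bf Perturbations with a small primitive.} Such a perturbation may change the law of
the process very much, but it hardly moves the trajectory. Let $h,\rho,\rho_1,\rho_2$ be
fixed bounded functions with two continuous bounded derivatives, and let $h$ have
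compact support. On a space with filtration ${\cal G}_t$ and Wiener process $B$ let
$$
\dd X_t=\Bigl[(b+h)(X_t)+\sum_{l=1}^2\rho_l(X_t)a_l(t)\Bigr]\dd t+\sigma(X_t)\,\dd B_t,
$$
where $a_1,a_2$ are progressively measurable and $\Pb\{|X_0|>x\}\le Ce^{-cx}$. Denote by
$\varepsilon_T$ the probability that at least one of the following inequalities fails:
\begin{equation}\label{small}
\int|a_l|\,\dd t\le T^2,\qquad \sup_{t\le T}\Bigl|\int_0^ta_l\,\dd s\Bigr|\le T^{-6},\qquad l=1,2 .
\end{equation}

\begin{lemma}\label{L5}
There are a process $\bar X$ and a measure $\bar\Pb$, equal to $\Pb$ on ${\cal G}_0$, with
the following properties, uniformly in $a_1,a_2$.
\begin{itemize}
\item We have $\dd\bar X_t=(b+h)(\bar X_t)\dd t+\sigma(\bar X_t)\dd\bar B_t$ and
$\bar X_0=X_0$, where $\bar B$ is a ${\cal G}_t$-Wiener process under $\bar\Pb$.
\item As $T\to\infty$, $\dd\Pb/\dd\bar\Pb\to1$ in $L^m(\bar\Pb)$ for every finite $m$.
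\item For any nonrandom function $r$ with $\sup_t|\int_0^tr\,\dd s|\le T^{-6}$,
$$
\Pb\Bigl\{\sup_{t\le T}|X_t-\bar X_t|+\Bigl|\int r(t)\rho(X_t)\,\dd t\Bigr|>CT^{-3}\Bigr\}\le\varepsilon_T+Ce^{-cT^2}.
$$
\end{itemize}
\end{lemma}

{\bf Proof.} Outside a compact interval the trend $b+h$ points inwards. Considering the
last visit to this interval before time $t$, we get
$$
|X_t|\le|X_0|+C+C\int(|a_1|+|a_2|)\,\dd s+2\sup_{s\le T}\Bigl|\int_0^s\sigma(X)\,\dd B\Bigr| .
$$
So, by the exponential inequality for martingales, \eqref{small} implies
$\sup_t|X_t|\le C_1T^2$ up to an event of probability $Ce^{-cT^2}$. Let $\tau_0$ be the
first time at which this bound or one of the bounds in \eqref{small} is violated.

Let $A_t$ be the primitive of $r$, $a_1$ or $a_2$, and let $\phi$ be $\rho$, $\rho_1/\sigma$
or $\rho_2/\sigma$ respectively. Then
$$
\int_0^t\phi(X_s)\,\dd A_s=\phi(X_t)A_t-\int_0^tA_s\,\dd\phi(X_s).
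$$
Up to $\tau_0\wedge T$ we have $|A_s|\le T^{-6}$, and the drift of $\phi(X)$ has total variation at
most $CT^3$. The martingale term has bracket at most $CT^{-11}$, so it exceeds $T^{-3}$
with probability at most $2e^{-cT^5}$. This proves the bound for $\int r\rho(X)\dd t$. It
also shows that
$$
\Delta_t=\sum_{l=1}^2\int_0^t\frac{\rho_l(X_s)}{\sigma(X_s)}\,a_l(s)\,\dd s
$$
satisfies $|\Delta_t|\le C_2T^{-3}$ up to $\tau_0\wedge T$, outside an event of probability
$Ce^{-cT^5}$. Let $\tau$ be the minimum of $\tau_0$ and the first time at which this last
bound is violated. Then $\Pb\{\tau<T\}\le\varepsilon_T+Ce^{-cT^2}$.

Put $\Phi(x)=\int_0^x\dd y/\sigma(y)$ and $Y=\Phi(X)$. We have
$\dd Y=\mu(Y)\dd t+\dd\Delta+\dd B$, where $\mu\circ\Phi=(b+h)/\sigma-\sigma'/2$, and
$|\mu(y)-\mu(y')|\le C(1+|y|)|y-y'|$. Let $\bar Y=Y-\Delta$ up to $\tau$, and let
$\dd\bar Y=\mu(\bar Y)\dd t+\dd B$ after $\tau$. Then
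$$
\dd\bar Y_t=\mu(\bar Y_t)\,\dd t+e_t\,\dd t+\dd B_t,\qquad
e_t=[\mu(Y_t)-\mu(\bar Y_t)]\1_{\{t\le\tau\}},\qquad |e_t|\le C/T .
$$
Let $\bar\Pb$ be the Girsanov measure under which $\bar B_t=B_t+\int_0^te_s\dd s$ is a Wiener
process, and put $\bar X=\Phi^{-1}(\bar Y)$. Since $\int e_t^2\dd t\le C/T$ and $\Phi^{-1}$ is
Lipschitz, all assertions follow.

\bigskip
A small primitive remains small after conditioning.

\begin{lemma}\label{L6}
Let $a(t)$ be a measurable process, not necessarily adapted, with $\Ex\|a\|^2<\infty$ and
$\sup_t|\int_0^ta\,\dd s|\le\varepsilon$. Let $\alpha(t)=\Ex(a(t)\,|\,{\cal F}_t)$ for some
filtration ${\cal F}_t$. Then
$$
\Ex\sup_{t\le T}\Bigl|\int_0^t\alpha\,\dd s\Bigr|^2\le32\,\varepsilon\,\Ex\int|a|\,\dd t+8\varepsilon^2 .
$$
\end{lemma}

{\bf Proof.} Put $V_t=\int_0^t\alpha\,\dd s$. Then
$|\Ex(V_T-V_t\,|\,{\cal F}_t)|=|\Ex(\int_t^Ta\,\dd s\,|\,{\cal F}_t)|\le2\varepsilon$. Hence
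$$
\Ex V_T^2=2\,\Ex\int\alpha(t)(V_T-V_t)\,\dd t\le4\varepsilon\,\Ex\int|a|\,\dd t .
$$
As $|V_t|\le|\Ex(V_T\,|\,{\cal F}_t)|+2\varepsilon$, it remains to apply Doob's inequality.

\section{Discussion}

{\bf The role of the trend.} In the problems of \cite{HK} the noise enters the limit laws
only through ergodic averages of $\sigma^{-2}$. This suggests replacing $\sigma^{-2}$ by
$\bar g$ in \eqref{burn}. By Theorem \ref{T1} and Lemma \ref{L4} that guess is right to first
order as $L\to0$, but it fails at large power: under \eqref{cond} the mean square exponent
for carrier signals behaves like $\bar gL/6$ for small $L$ and like $L/(6K)$ for large $L$.
In \eqref{all} the term $\beta^2/(2K)$ of $\Lambda_*$ is the cost per unit time of holding the
process in the noisy region against the trend. In example \eqref{ex} it raises the exponent
from $L/6$ to $(L+2)/6$.

\bigskip
{\bf Steering can help.} The restriction to carrier signals cannot simply be dropped from
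Theorem \ref{T1}. Let the conditions of Theorem \ref{T3} hold with $u_0\ne0$. Write the left
side of \eqref{schr} for the trend $b$, and take wide test functions far out on the side
where $|b|$ has the smaller limit. This gives
$$
\Lambda\Bigl(\frac L4\Bigr)\le\frac{L+2(\beta-|u_0|)^2}{4K}<\Lambda_* .
$$
So carrier signals have a strictly smaller exponent than the best signal, which spends the
power $u_0^2$ on a constant that says nothing about $\vartheta$.

\bigskip
{\bf Open cases.} If \eqref{cond} fails, Lemma \ref{L1} and \eqref{gen} place the exponent for
carrier signals between $\frac p{1+p}\Lambda(L/4)$ and $(1-\frac1{2K\bar g})\Lambda(L/4)$, and
Theorem \ref{T2} excludes the first value for large $L$. We do not know its exact value. For
arbitrary signals and nonconstant $\sigma$ we have found the exponent only under {\bf B} and
{\bf C}.

\end{document}
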